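\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\journal{}

\begin{document}

\begin{frontmatter}

\title{On the best convergence rate of linear systems subject to independent unmatched perturbations of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear plant with measured state is considered under finitely many independent, norm-bounded, time-varying perturbation blocks. No matching or triangular structure is assumed. We compute the best exponential rate that causal control can guarantee as the perturbation bound tends to infinity. It is given by a min--max formula over invariant zeros, and static linear feedback attains every smaller rate. In this limit, nonlinearity, memory and online measurement of the perturbations therefore do not improve the rate. Hyperexponential stabilization is possible for every bound exactly when the formula gives $+\infty$, and one gain, polynomial in time, then works for all bounds. We also give necessary and sufficient conditions for stabilization, and for stabilization with arbitrarily accurate rejection of additive disturbances, at every bound. Their necessity for arbitrary controllers assumes that there are no nonzero imaginary zeros; without this assumption, deciding stabilizability is coNP-hard. For multi-input chains of integrators the assumption always holds, and the tolerable patterns of couplings are completely classified.
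\end{abstract}

\end{frontmatter}

\section{Introduction}

The designer of a state feedback often knows where a perturbation enters and on which variables it depends, but not how large it is. It is therefore a basic problem of robust control to identify the perturbation structures that can be tolerated at any size. The problem has four parts:
\begin{itemize}
\item[(i)] \textbf{Stabilizability}: for which structures does a stabilizing controller exist for every perturbation bound?
\item[(ii)] \textbf{Convergence rate}: what rate survives as the bound grows, and when can convergence be hyperexponential, that is, faster than every exponential?
\item[(iii)] \textbf{Disturbance rejection}: when can a persistent additive disturbance also be removed from a given output?
\item[(iv)] \textbf{Class of controllers}: do the answers change if the controller is nonlinear, has memory, or measures the perturbations?
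\end{itemize}

The classical answers are sufficient conditions. They include the matching condition \cite{leitmann}, its triangular generalization \cite{thorp}, and the strict-feedback, feedforward and interlaced forms \cite{kkk,sjk}. Recent work on unmatched disturbances still starts from a strict-feedback form \cite{dads,messineo}. Necessity has mainly been studied with quadratic Lyapunov functions, as in \cite{petersen}. The closest result is due to Wei \cite{wei}. For a single-input chain with independent uncertain entries of arbitrary size, he showed that quadratic stabilization by linear feedback is possible exactly for the \emph{antisymmetric stepwise} patterns. Classes of multi-input patterns were treated in the same framework in \cite{hu}. For a single unstructured block and linear controllers, the question is one of almost disturbance decoupling, which was solved in \cite{willems,weiland,scherer}. Results for linear controllers do not settle (iv), because nonlinear feedback can be strictly more robust against time-varying parameters \cite{bm}.

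Gains that grow with time remove the need to know the bound and accelerate convergence \cite{song,wang}. Labbadi and Efimov \cite{le24,le25} applied them to a chain of integrators with a bounded unmatched disturbance $w$. Their recursive linear feedback uses powers of $\psi(t)=1+t$ and leads to an estimate of the form
\begin{equation}\label{eq:le}
|x_1(t)|\le C\Big(\E^{-c\int_0^t\psi}\|x(0)\|+\frac{\|w\|_\infty}{\psi(t)}\Big).
\end{equation}
They also point out that the limitations and the range of application of growing-gain feedback are poorly understood.

This paper addresses (i)--(iv) for an arbitrary linear plant with independent, norm-bounded, time-varying blocks. Theorem~\ref{th:rate} gives the best rate over all causal controllers in the limit of large bounds, with no assumption on the plant. Theorem~\ref{th:stab} characterizes quadratic stabilizability for all bounds. If there are no nonzero imaginary zeros, the same condition is necessary for every causal controller. Theorem~\ref{th:reject} is the corresponding result for disturbance rejection. Theorem~\ref{th:hyper} extends \eqref{eq:le}, and shows that growing linear gains achieve hyperexponential stabilization for all bounds whenever causal control can. For chains of integrators we obtain a multi-input form of Wei's theorem that holds against all causal controllers.

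The constructive proofs use standard tools: matrix inequalities, their duality, and backstepping. The main new step is Lemma~\ref{lem:adv}. It converts an algebraic obstruction to the matrix inequality into a time-varying perturbation that defeats any given causal controller.

\section*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or the induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the essential supremum over $t\ge0$.
\item $I_n$ is the identity matrix, $e_i$ is the $i$th basis vector, and $\im E$ is the column space of $E$. We write $\iu^2=-1$ and $\E=\exp(1)$.
\item The symbols $\succ$ and $\succeq$ refer to the order on symmetric matrices.
\item For a state $x\in\R^n$ and an input $u\in\R^m$ we put $z=(x,u)\in\R^{n+m}$, $F=[A\ \ B]$ and $\Pi=[I_n\ \ 0]$. Thus $Fz=Ax+Bu$ and $\Pi z=x$.
\end{itemize}

\section{Preliminaries}

\subsection{Zeros and decoupling rates}

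Fix $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and finitely many \emph{blocks} $(E_k,H_k)$. Here $E_k$ is a real matrix with $n$ rows and $H_k$ is a real matrix with $n+m$ columns. For a set $J$ of indices let
\[
\cK_J=\bigcap_{k\in J}\ker H_k,\qquad \cK_\emptyset=\R^{n+m}.
\]

\begin{definition}
A pair of real matrices $(T,\Gamma)$ is a \emph{$J$-model} if $TFz=\Gamma T\Pi z$ for all $z\in\cK_J$. Equivalently, there are matrices $L_k$ such that
\begin{equation}\label{eq:model}
TF=\Gamma T\Pi+\sum_{k\in J}L_kH_k .
\end{equation}
\end{definition}

In words, the control can influence $Tx$ only through the signals $H_kz$, $k\in J$. If $(T,\Gamma)$ is a $J$-model and $R$ is invertible, then so is $(RT,R\Gamma R^{-1})$. Several $J$-models can be stacked into one, with a block-diagonal $\Gamma$.

We recall some objects of geometric control theory \cite{tsh}. The strongly reachable subspace $\cS_J$ is the limit of the increasing sequence
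\begin{equation}\label{eq:S}
\cS^0=0,\qquad \cS^{j+1}=F(\cK_J\cap\Pi^{-1}\cS^j).
\end{equation}
Let $T_J$ have full row rank and kernel $\cS_J$. The matrix $T_JF$ vanishes on $\cK_J\cap\ker T_J\Pi$, so there is a $J$-model $(T_J,A_J)$. Let $O_J$ be a matrix with kernel $T_J\Pi\cK_J$, and let $\cN_J$ be the unobservable subspace of $(O_J,A_J)$. The restriction of $A_J$ to $\ker O_J$ does not depend on the choice of $A_J$. The eigenvalues of $A_J$ on $\cN_J$ are called the \emph{zeros of $J$}. They are the invariant zeros of the plant with outputs $H_kz$, $k\in J$.

\begin{definition}
Let $E$ be a matrix with $n$ rows. Its \emph{decoupling rate} is $a(E,J)=-\infty$ if $\im T_JE\not\subset\cN_J$, and otherwise
\[
a(E,J)=\sup\{\alpha\in\R:\ \E^{\alpha t}\E^{A_Jt}T_JE\to0\ \text{as }t\to\infty\}.
\]
A block $k\in J$ is \emph{removable from $J$} if $a(E_k,J)\ge0$ and, after complexification,
\begin{equation}\label{eq:static}
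\im E_k\subset(F-\iu\omega\Pi)\cK_J\qquad\text{for all }\omega\in\R .
\end{equation}
\end{definition}

Thus $a(E,J)=+\infty$ exactly when $\im E\subset\cS_J$. A finite value equals $-\re\mu$ for a zero $\mu$ of $J$. The number $a(I_n,\emptyset)$ is the decay rate of the uncontrollable modes of $(A,B)$. Removability is a form of the known condition for almost decoupling, with stability, of the input $E_k$ from the outputs indexed by $J$ \cite{weiland,scherer}. We do not use that result.

\subsection{Auxiliary properties}

\begin{lem}\label{lem:model}
\begin{itemize}
\item[(a)] For $\alpha\in\R$, one has $a(E,J)\le\alpha$ if and only if there is a $J$-model such that $TE\ne0$ and all eigenvalues of $\Gamma$ have real part at least $-\alpha$.
\item[(b)] A block $k\in J$ is not removable from $J$ if and only if there is a $J$-model with $TE_k\neq0$ and $\Gamma+\Gamma^\top\succeq0$.
\item[(c)] If $a(E_k,J)\ge0$ and \eqref{eq:static} fails at $\omega$, then $\iu\omega$ is a zero of $J$.
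\end{itemize}
\end{lem}

\begin{proof}
Let $(T,\Gamma)$ be any $J$-model. Induction in \eqref{eq:S} gives $T\cS_J=0$, so $T=RT_J$ for some $R$. For $\xi=T_J\Pi z$ with $z\in\cK_J$ we have $RA_J\xi=TFz=\Gamma R\xi$. In particular, $RA_J=\Gamma R$ on $\cN_J$. Hence:
\begin{itemize}
\item[($*$)] $R$ annihilates each generalized eigenspace of $A_J|_{\cN_J}$ whose eigenvalue is not an eigenvalue of $\Gamma$.
\end{itemize}

(a) Let $\cN^\alpha\subset\cN_J$ be the spectral subspace of the zeros with real part less than $-\alpha$. Then $a(E,J)>\alpha$ means $\im T_JE\subset\cN^\alpha$, and ($*$) proves the ``if'' part. Conversely, $(T_J,A_J+\Lambda O_J)$ is a $J$-model for every $\Lambda$. Choose $\Lambda$ so that all observable modes have real part greater than $-\alpha$. The quotient of this model by the invariant subspace $\cN^\alpha$ has the required properties.

(b), (c) If $a(E_k,J)<0$, part (a) gives a model with $TE_k\ne0$ and $-\Gamma$ Hurwitz. By Lyapunov's theorem, $\Gamma+\Gamma^\top\succ0$ in suitable coordinates. If \eqref{eq:static} fails at $\omega$, some complex row vector annihilates $(F-\iu\omega\Pi)\cK_J$ but not $E_k$. Its real and imaginary parts form a model with $TE_k\ne0$ and a skew-symmetric $\Gamma$ whose eigenvalues are $\pm\iu\omega$. This proves the ``only if'' part of (b) and, by ($*$), also (c).

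Finally, let $\Gamma+\Gamma^\top\succeq0$ and $TE_k\ne0$. Since $\E^{-\Gamma t}$ is bounded for $t\ge0$, the matrix $\Gamma$ is similar over $\mathbb C$ to a direct sum of scalars $\iu\omega$ and a real matrix with spectrum in the open right half-plane. One of the corresponding groups of rows of $T$ does not annihilate $E_k$. Hence \eqref{eq:static} fails, or $a(E_k,J)<0$ by (a).
\end{proof}

A $J$-model is also a model for every larger set. Therefore, when $J$ shrinks, $a(E,J)$ cannot decrease and a removable block stays removable.

The next fact is standard \cite{zdg}. It combines the bounded real lemma with the bound $\|g\|_{L^1}\le2n\|G\|_{H^\infty}$ for the impulse response $g$ of a stable, strictly proper scalar transfer function $G$ of order at most $n$.

\begin{lem}\label{lem:l1}
If $\gamma>0$, $Q\succ0$ and $\bar AQ+Q\bar A^\top+\bar B\bar B^\top+\gamma^{-2}Q\bar C^\top\bar CQ\prec0$, then
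$\int_0^\infty\|\bar C\E^{\bar At}\bar B\|\,dt\le c_0\gamma$,
where $c_0$ depends only on the sizes of the matrices.
\end{lem}

\section{Problem statement}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+\sum_{k=1}^NE_k\Delta_k(t)H_kz+E_0w(t),\qquad y=H_0z,\qquad t\ge0 .
\end{equation}
The disturbance $w$ is measurable and essentially bounded, and $y$ is the regulated output. The perturbation $\Delta=(\Delta_1,\dots,\Delta_N)$ has \emph{size $D$} if its components are measurable real matrices with $\|\Delta_k(t)\|\le D$. No relation between the components is imposed. Along a trajectory, any nonlinear term $E_kd_k(t,x,u)$ with $\|d_k\|\le D\|H_kz\|$ takes this form.

\begin{definition}
A \emph{causal controller} assigns a locally integrable input $u$ to each triple $(x(0),\Delta,w)$ in such a way that, for every $t$, the restriction of $u$ to $[0,t)$ depends only on $x(0)$ and on the restriction of $(\Delta,w)$ to $[0,t)$.
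\end{definition}

This class contains every well-posed deterministic feedback, whether nonlinear, time-varying, dynamic or discontinuous. It also contains controllers that measure $\Delta(t)$ and $w(t)$.

In the following three notions, $w=0$.
\begin{itemize}
\item The system is \emph{stabilizable at size $D$} if some causal controller gives $x(t)\to0$ for all $x(0)$ and all $\Delta$ of size $D$.
\item It is \emph{quadratically stabilizable at size $D$} if there are $K$ and $Q\succ0$ such that, with $u=Kx$, the derivative of $x^\top Q^{-1}x$ is negative for all $x\ne0$ and all $\|\Delta_k\|\le D$.
\item Its \emph{best rate} $\lambda(D)$ is the supremum of the $\alpha\in\R$ for which some causal controller gives $\E^{\alpha t}x(t)\to0$ for all $x(0)$ and all $\Delta$ of size $D$.
\end{itemize}
The objective is to compute $\lim_{D\to\infty}\lambda(D)$, and to decide when stabilization and rejection of $w$ are possible for every $D$. The following assumption is used only where it is named.

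\begin{ass}\label{as:osc}
No nonempty set of the blocks under consideration has a zero $\iu\omega$ with $\omega\in\R\setminus\{0\}$.
\end{ass}

\section{Stabilization and convergence rate}

The two theorems of this section concern the blocks $1,\dots,N$, with $w=0$. Define
\begin{equation}\label{eq:lstar}
\lambda^*=\min\Big\{a(I_n,\emptyset),\ \min_{J\ne\emptyset}\ \max_{k\in J}\ a(E_k,J)\Big\}\in[-\infty,+\infty],
\end{equation}
and introduce the condition
\begin{itemize}
\item[(R)] $(A,B)$ is stabilizable, and every nonempty set $J$ of blocks contains a block that is removable from $J$.
\end{itemize}

\begin{thm}\label{th:rate}
For every system \eqref{eq:sys}, $\lim_{D\to\infty}\lambda(D)=\lambda^*$. More precisely:
\begin{itemize}
\item[(a)] For every real $\alpha<\lambda^*$ and every $D$, there are $K$ and $M$ such that $u=Kx$ gives $\|x(t)\|\le M\E^{-\alpha t}\|x(0)\|$ for all $\Delta$ of size $D$.
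\item[(b)] For every real $\alpha>\lambda^*$ there are $D$ and $x(0)$ such that, for every causal controller, some piecewise smooth $\Delta$ of size $D$ gives $\E^{\alpha t}x(t)\not\to0$.
\item[(c)] If $\lambda^*>-\infty$, there is one piecewise constant gain $K(t)$ such that $u=K(t)x$ gives $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|\le-\lambda^*$ for all bounded $\Delta$.
\end{itemize}
\end{thm}

\begin{thm}\label{th:stab}
The system \eqref{eq:sys} is quadratically stabilizable at every size if and only if \textup{(R)} holds. Under Assumption~\ref{as:osc}, it is stabilizable at every size if and only if \textup{(R)} holds.
\end{thm}

Two comments precede the proofs.
\begin{itemize}
\item Only $N$ of the nonempty sets in \eqref{eq:lstar} have to be examined. Start with all blocks and repeatedly delete one that maximizes $a(E_k,J)$. Given any nonempty $J'$, let $k$ be its first element to be deleted, and let $J\supset J'$ be the current set at that time. Then $a(E_k,J')\ge a(E_k,J)$, so the minimum is attained on a visited set. In the same way, (R) is tested by deleting removable blocks in any order.
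\item Theorem~\ref{th:rate} decides stabilizability at every size whenever $\lambda^*\ne0$. Theorem~\ref{th:stab} is needed when $\lambda^*=0$, which is the case for feedforward chains.
\end{itemize}

Let $H$ be the stack of the $H_k$, and let $\Theta$ be block diagonal with corresponding blocks $\theta_kI$. We use the usual scaled inequality \cite{boyd} in the unknowns $Q=Q^\top$, $Y$ and $\theta_k\in\R$:
\begin{equation}\label{eq:lmi}
Q\succ0,\qquad
\mathcal M=\begin{bmatrix}FZ+Z^\top F^\top+\sum_k\theta_kE_kE_k^\top&Z^\top H^\top\\ HZ&-D^{-2}\Theta\end{bmatrix}\prec0,\qquad
Z=\begin{bmatrix}Q\\Y\end{bmatrix}.
\end{equation}
It implies $\theta_k>0$ and, by a Schur complement, for some $\beta>0$,
\begin{equation}\label{eq:ric}
FZ+Z^\top F^\top+2\beta Q+\sum_k\theta_kE_kE_k^\top+D^2Z^\top H^\top\Theta^{-1}HZ\prec0 .
\end{equation}
Put $u=YQ^{-1}x$ and $V=x^\top Q^{-1}x$. Along $\dot x=Fz+\sum_kE_kd_k$, Young's inequality then gives
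\begin{equation}\label{eq:diss}
\dot V\le-2\beta V+\sum_k\theta_k^{-1}\big(\|d_k\|^2-D^2\|H_kz\|^2\big).
\end{equation}

\begin{lem}\label{lem:dual}
If \textup{(R)} holds, then \eqref{eq:lmi} is feasible for every $D>0$.
\end{lem}

\begin{proof}
Suppose that it is not. By separation, there are $X\succeq0$ and $X'\succeq0$, not both zero, such that $\tr(X\mathcal M)=\tr(X'Q)$ for all values of the unknowns. Factor $X=[T\ \ {-L}]^\top[T\ \ {-L}]$ and split $L$ into blocks $L_k$ conformally with $H$. The identity reads
\[
2\tr\big(T^\top(TF-LH)Z\big)+\sum_k\theta_k\big(\|TE_k\|_F^2-D^{-2}\|L_k\|_F^2\big)=\tr(X'Q).
\]
Hence $L_k=0$ outside $J=\{k:TE_k\ne0\}$. Also $T\ne0$, since otherwise $L$, $X$ and $X'$ would all vanish.

After an orthogonal transformation of the rows, the nonzero rows of $T$ are independent. Delete the other rows from $T$ and $L$; this does not change $T^\top(TF-LH)$. Write $TF-LH=[G_1\ \ G_2]$. Varying $Y$ and $Q$ gives $G_2=0$ and $T^\top G_1+G_1^\top T=X'$. If $Tx=0$, then $x^\top X'x=0$, so $0=X'x=T^\top G_1x$ and $G_1x=0$. Thus $G_1=\Gamma T$ for some $\Gamma$, and $\Gamma+\Gamma^\top\succeq0$.

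We have found a $J$-model $(T,\Gamma)$. If $J\ne\emptyset$, no block is removable from $J$, by Lemma~\ref{lem:model}(b). If $J=\emptyset$, then $a(I_n,\emptyset)\le0$ by Lemma~\ref{lem:model}(a), so $(A,B)$ is not stabilizable. Both conclusions contradict (R).
\end{proof}

The converse rests on the following idea. The perturbation can cancel the effect of the control on a moving linear functional $p(t)^\top x$, as long as the vectors $E_k^\top p(t)$ stay away from zero. To keep them away from zero, the functional is tilted by a small angle $\vartheta$ at sampling instants. Each tilt loses a relative amount of order $\vartheta^2$, but remains usable for a time of order $\vartheta$. Any strict instability therefore outweighs the loss. For later use, the lemma allows $(E_0,H_0)$ as block $0$.

\begin{lem}\label{lem:adv}
Let $\emptyset\ne J\subset\{0,\dots,N\}$. Suppose that each $k\in J$ satisfies $a(E_k,J)<0$ or $\im E_k\not\subset F\cK_J$. Then there are $D,h,\eta,C>0$ and a continuous function $W:\R^n\to\R$, zero at the origin and positive somewhere, with the following property. For every causal controller and every $x(0)$, there are a piecewise smooth $\Delta$ of size $D$ and a disturbance $w$ such that:
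\begin{itemize}
\item[(a)] if $0\notin J$, then $w=0$ and the sequence $W(x(jh))$, $j=0,1,\dots$, is nondecreasing;
\item[(b)] if $0\in J$, then $\|w\|_\infty\le1$ and, for all $j\ge0$,
\[
W(x(jh+h))\ge W(x(jh))+\int_{jh}^{jh+h}\big(\eta-C\|y(t)\|\big)\,dt .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $J_0=\{k\in J:\im E_k\not\subset F\cK_J\}$ and $J_+=J\setminus J_0$. A generic $p_0\in(F\cK_J)^\perp$ satisfies $E_k^\top p_0\ne0$ for all $k\in J_0$. For $k\in J_+$ we have $E_k^\top p_0=0$.

\emph{Step 1: the tilt.} If $J_+=\emptyset$, put $T=0$, $\Gamma=0$, $q=0$ and $h=1$, and go to Step~2. Otherwise, stack the models that Lemma~\ref{lem:model}(a) provides for $k\in J_+$. After a change of coordinates, this gives a $J$-model with
\[
\Gamma+\Gamma^\top\succeq2\gamma I,\quad\gamma>0,\qquad TE_k\ne0\quad(k\in J_+).
\]
Fix unit vectors $b_k\in\im TE_k$ and a vector $v$ with $|v^\top b_k|\ge1$ for all $k\in J_+$.

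Let $\xi$ be any unit vector and let $\vartheta>0$. Consider the points $\xi+4i\vartheta v$, $i=0,\dots,|J|$. For each $k\in J_+$, at most one of them has a scalar product with $b_k$ in $(-2\vartheta,2\vartheta)$. So one point avoids this interval for every $k$. Let $\nu$ be its normalization and put $C_1=8|J|\,\|v\|$. For small $\vartheta$, uniformly in $\xi$,
\[
|\nu^\top b_k|\ge\vartheta,\qquad\|\nu-\xi\|\le C_1\vartheta,\qquad\nu^\top\xi\ge1-\tfrac12C_1^2\vartheta^2 .
\]
Put $h=\vartheta/(2\|\Gamma\|)$ and fix $\vartheta$ so small that
\[
\E^{\gamma h}\le2,\qquad \E^{\gamma h}\big(1-\tfrac12C_1^2\vartheta^2\big)\ge1 .
\]
Define $q(s)=\E^{\gamma h}\E^{-\Gamma^\top s}\nu$ for $s\in[0,h]$. We have $\|\E^{-\Gamma^\top s}\|\le\E^{-\gamma s}$, and hence $\|\E^{-\Gamma^\top s}\nu-\nu\|\le\vartheta/2$. Therefore
\begin{equation}\label{eq:q}
q(0)^\top\xi\ge1,\qquad\|q(h)\|\le1,\qquad\|q(s)\|\le2,\qquad|q(s)^\top b_k|\ge\vartheta/2 .
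\end{equation}

\emph{Step 2: the functional.} Scale $p_0$ so that $\|E_k^\top p_0\|\ge1+2\|TE_k\|$ for all $k\in J_0$, and put
\[
W(x)=p_0^\top x+\|Tx\| .
\]
This function is positive somewhere, because $p_0\ne0$ or $T\ne0$. Given a state $\bar x$, use Step~1 with a unit vector $\xi$ such that $T\bar x=\|T\bar x\|\xi$, and set $p(s)=p_0+T^\top q(s)$. By \eqref{eq:q}, there is $\eta>0$, independent of $\bar x$, such that
\begin{equation}\label{eq:p}
p(0)^\top\bar x\ge W(\bar x),\qquad p(h)^\top x\le W(x)\ \ \text{for all }x,\qquad\|E_k^\top p(s)\|\ge\eta\ \ (k\in J).
\end{equation}
The row vector $\dot p^\top\Pi+p^\top F=p_0^\top F+q^\top(TF-\Gamma T\Pi)$ is uniformly bounded and vanishes on $\cK_J$. Hence
\[
\dot p^\top\Pi+p^\top F=\sum_{k\in J}\ell_k(s)^\top H_k
\]
with smooth $\ell_k$ satisfying $\|\ell_k(s)\|\le C$, where $C$ does not depend on $\bar x$.

\emph{Step 3: the perturbation.} Suppose that $(\Delta,w)$ has been defined on $[0,jh)$. By causality, this determines $\bar x=x(jh)$. For $t=jh+s$ with $0\le s<h$, put
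\[
\Delta_k(t)=-\frac{E_k^\top p(s)\,\ell_k(s)^\top}{\|E_k^\top p(s)\|^2}\quad(k\in J\setminus\{0\}),\qquad\Delta_k(t)=0\quad(k\notin J).
\]
This perturbation has size $D=C/\eta$, and $p^\top E_k\Delta_k=-\ell_k^\top$ for $k\in J\setminus\{0\}$.

If $0\notin J$, take $w=0$. Then $\frac{d}{dt}p^\top x=0$ for every input. If $0\in J$, take $w=E_0^\top p/\|E_0^\top p\|$. Then
\[
\tfrac{d}{dt}p^\top x=\|E_0^\top p\|+\ell_0^\top y\ge\eta-C\|y\| .
\]
Integration over the interval and \eqref{eq:p} give (a) and (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
If (R) holds, Lemma~\ref{lem:dual} and \eqref{eq:diss} give quadratic stabilizability, and hence stabilizability, at every size.

Suppose that (R) fails. If $(A,B)$ is not stabilizable, then $\Delta=0$ defeats every controller. Otherwise some nonempty $J$ has no removable block. Under Assumption~\ref{as:osc}, Lemma~\ref{lem:model}(c) shows that $J$ satisfies the hypothesis of Lemma~\ref{lem:adv}. For an initial state with $W(x(0))>0$, that lemma prevents convergence under every causal controller.

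It remains to exclude quadratic stabilizability without Assumption~\ref{as:osc}. We use Gaussian averaging, as in \cite{btn}. Stacking the models of Lemma~\ref{lem:model}(b) gives \eqref{eq:model} with $\Gamma+\Gamma^\top\succeq0$ and $TE_k\ne0$ for all $k\in J$. Quadratic stabilizability at size $D$ means that, with $Y=KQ$,
\[
p^\top FZp+D\sum_k\|E_k^\top p\|\,\|H_kZp\|<0\qquad\text{for all }p\ne0 .
\]
Substitute $p=T^\top q$, where $q$ is a standard Gaussian vector, and put $M_k=H_kZT^\top$. Taking expectations gives
\[
\tr(\Gamma TQT^\top)+\sum_{k\in J}\Big(\tr(L_kM_k)+D\,\mathbb E\big[\|E_k^\top T^\top q\|\,\|M_kq\|\big]\Big)<0 .
\]
The first trace is nonnegative. Since $TE_k\ne0$, the expectation is a norm of $M_k$. So every summand is nonnegative once $D$ exceeds a constant that does not depend on $Z$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
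Multiplying $x$ and $u$ by $\E^{\alpha t}$ replaces $A$ by $A+\alpha I_n$ and leaves the blocks unchanged. Each model $(T,\Gamma)$ becomes $(T,\Gamma+\alpha I)$, so $\lambda^*$ becomes $\lambda^*-\alpha$. It is therefore enough to prove (a) and (b) for $\alpha=0$.

By Lemma~\ref{lem:model}(a) and (b), a block $k\in J$ with $a(E_k,J)>0$ is removable from $J$. Thus $\lambda^*>0$ implies (R), and (a) follows from Theorem~\ref{th:stab}. If $\lambda^*<0$, then either $(A,B)$ is not stabilizable, or some nonempty $J$ has $a(E_k,J)<0$ for all $k\in J$. In the first case take $\Delta=0$, and in the second apply Lemma~\ref{lem:adv}(a). This proves (b). Since $\lambda(D)$ is nonincreasing, (a) and (b) give the limit.

For (c), take real numbers $\alpha_j<\lambda^*$ increasing to $\lambda^*$. Let $K_j$ and $M_j\ge1$ be given by (a) for $\alpha=\alpha_j$ and $D=j$. Choose $0=t_1<t_2<\cdots$ tending to infinity, with $\sum_{i\le j}\ln M_i\le t_j/j$ for $j\ge2$, and apply $K_j$ on $[t_j,t_{j+1})$. If $\Delta$ has size $D$ and $j\ge i\ge\max\{D,2\}$, then on this interval
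\[
\|x(t)\|\le\E^{t/j}\,\E^{-\alpha_i(t-t_i)}\|x(t_i)\| .
\]
Let $t\to\infty$ and then $i\to\infty$.
\end{proof}

\section{Disturbance rejection and hyperexponential convergence}

From now on, $(E_0,H_0)$ is counted as one more block.

\subsection{Rejection of the additive disturbance}

\begin{thm}\label{th:reject}
Consider the following statements.
\begin{itemize}
\item[(i)] Condition \textup{(R)} holds for the blocks $0,\dots,N$.
\item[(ii)] For all $D,\epsilon>0$ there is a static gain such that, for all $\Delta$ of size $D$, the closed loop is input-to-state stable with respect to $w$ and $\limsup_{t\to\infty}\|y(t)\|\le\epsilon\|w\|_\infty$.
\item[(iii)] For all $D,\epsilon>0$ there is a causal controller with the following properties for all $x(0)$ and all $\Delta$ of size $D$. If $w=0$, then $x(t)\to0$. If $\|w\|_\infty\le1$, then $x$ is bounded and $\limsup_{t\to\infty}\|y(t)\|\le\epsilon$.
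\end{itemize}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Under Assumption~\ref{as:osc} for the blocks $0,\dots,N$, the three statements are equivalent.

Moreover, if (i) holds, there is one continuous gain $K(t)$ such that $u=K(t)x$ gives $y(t)\to0$ for all bounded $\Delta$ and $w$, and also $x(t)\to0$ when $w=0$.
\end{thm}

As in \cite{le25}, the last assertion does not claim that the state stays bounded when $w\neq0$.

\begin{proof}
\emph{(i)$\Rightarrow$(ii).} By Lemma~\ref{lem:dual}, solve \eqref{eq:lmi} for the blocks $0,\dots,N$ with an integer $j$ in place of $D$. Put $K=YQ^{-1}$. Let $\Delta$ have size $D$, where $j\ge\max\{D,2c_0D\}$. Input-to-state stability follows from \eqref{eq:diss}.

To estimate $y$, we allow an input error, $u=Kx+\tilde u$. Define
\[
\bar A=A+BK,\qquad\bar B=\big[\theta_0^{1/2}E_0\ \cdots\ \theta_N^{1/2}E_N\big],\qquad\bar C=\Theta^{-1/2}HZQ^{-1},\qquad g(t)=\bar C\E^{\bar At}\bar B .
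\]
By \eqref{eq:ric} and Lemma~\ref{lem:l1} applied to $\bar A+\beta I_n$, we have $\int_0^\infty\E^{\beta t}\|g(t)\|dt\le c_0/j$. Let $v=\Theta^{-1/2}Hz$. The signal that multiplies $\bar B$ in \eqref{eq:sys} has norm at most $D\|v\|+\theta_0^{-1/2}\|w\|$. Hence, for $s\le t\le t'$ and a constant $M$,
\[
\|v(t)\|\le M\E^{-\beta(t-s)}\|x(s)\|+M\sup_{[s,t']}\|\tilde u\|+\frac{c_0\|w\|_\infty}{j\,\theta_0^{1/2}}+D\int_s^t\|g(t-r)\|\,\|v(r)\|\,dr .
\]
The integral operator has norm at most $1/2$, both for the supremum norm and for the supremum norm with weight $\E^{\beta t}$. We sum its Neumann series and use $\|y\|\le\theta_0^{1/2}\|v\|$. With a new constant $M$, this gives
\begin{equation}\label{eq:y}
\|y(t)\|\le M\Big(\E^{-\beta(t-s)}\|x(s)\|+\sup_{[s,t]}\|\tilde u\|\Big)+\frac{2c_0}{j}\|w\|_\infty .
\end{equation}
Taking $\tilde u=0$ and $j$ large proves (ii).

\emph{(ii)$\Rightarrow$(iii)} is immediate.

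\emph{(iii)$\Rightarrow$(i).} The pair $(A,B)$ is clearly stabilizable. Suppose that a nonempty $J$ has no removable block. By Assumption~\ref{as:osc} and Lemma~\ref{lem:model}(c), Lemma~\ref{lem:adv} applies. If $0\notin J$, convergence fails with $w=0$. If $0\in J$, take $\epsilon<\eta/C$. Then $\limsup\|y\|\le\epsilon$ forces $W(x(jh))\to\infty$, so $x$ is unbounded.

\emph{The gain $K(t)$.} Interpolate linearly between the solutions $(Q,Y,\theta)$ obtained for $j=1,2,\dots$. This gives a path indexed by $\tau\ge1$. A solution for $j+1$ is also a solution for $j$. By convexity, the path therefore solves \eqref{eq:lmi} with $j$ in place of $D$ for all $\tau\in[j,j+1]$. On this compact interval, \eqref{eq:ric} and \eqref{eq:y} hold with common constants $\beta_j$ and $M_j$, and $K_\tau=Y_\tau Q_\tau^{-1}$ is Lipschitz in $\tau$.

Let $\tau(t)$ start at $1$ and cross $[j,j+1]$ at a constant speed $s_j\in(0,1]$. Apply $u=K_{\tau(t)}x$ and put $V=x^\top Q_{\tau(t)}^{-1}x$. If $s_j$ is small enough, then \eqref{eq:diss} gives
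\[
\dot V\le-\beta_jV+M_j'\|w\|^2
\]
during stage $j$, for every $\Delta$ of size $D\le j$. Here $M_j'$ depends only on the path. Hence there are numbers $R_j>0$, also depending only on the path, such that $\|x\|\le C_*R_j$ during stages $j-1$ and $j$ for all large $j$. The constant $C_*$ depends on the trajectory but not on $j$.

Choose $h_j$ with $M_jR_j\E^{-\beta_jh_j}\le1/j$. For each $j\ge2$, require $s_{j-1}$ and $s_j$ to be so small that:
\begin{itemize}
\item stage $j-1$ lasts longer than $h_j$;
\item within stages $j-1$ and $j$, the gain varies by at most $1/(jM_jR_j)$ on each interval of length $h_j$;
\item $\E^{-\beta_{j-1}/s_{j-1}}\max_{\tau\in[j,j+1]}\|Q_\tau\|\le1/j$.
\end{itemize}
Each speed is subject to finitely many requirements, none of which involves $D$. For $t$ in a late stage $j$, apply \eqref{eq:y} on $[t-h_j,t]$ with the frozen gain $K_{\tau(t)}$. It gives $\|y(t)\|\le2(C_*+c_0\|w\|_\infty)/j$, which tends to zero. If $w=0$, then $V$ is eventually nonincreasing, and the third requirement gives $\|x(t)\|^2=O(1/j)$.
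\end{proof}

\subsection{Hyperexponential convergence}

\begin{thm}\label{th:hyper}
Suppose that \eqref{eq:lstar}, computed for the blocks $0,\dots,N$, equals $+\infty$. Then there are a polynomial matrix $K(\cdot)$ and an integer $r$ with the following property. Let $\psi\ge1$ be a $C^1$ function on $[0,\infty)$ with $0\le\dot\psi\le\psi^2$ and $\psi(t)\to\infty$. For every $D$ there is $C$ such that $u=K(\psi(t))x$ gives
\[
\|y(t)\|\le C\Big(\E^{-\int_0^t\psi}\|x(0)\|+\frac{\|w\|_\infty}{\psi(t)}\Big),\qquad
\|x(t)\|\le C\Big(\E^{-\int_0^t\psi}\|x(0)\|+\psi(t)^r\|w\|_\infty\Big)
\]
for all $t\ge0$, all $x(0)$, all bounded $w$ and all $\Delta$ of size $D$.
\end{thm}

\begin{cor}\label{cor:hyper}
For $w=0$, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $D$, some causal controller makes $x(t)$ converge faster than every exponential, for all $x(0)$ and all $\Delta$ of size $D$.
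\item[(ii)] The pair $(A,B)$ is controllable, and every nonempty $J\subset\{1,\dots,N\}$ contains a block $k$ with $\im E_k\subset\cS_J$.
\item[(iii)] One linear feedback with a gain polynomial in $t$ gives $\|x(t)\|\le C_D\E^{-t^2/2}\|x(0)\|$ for all $D$ and all $\Delta$ of size $D$.
\end{itemize}
\end{cor}

\begin{proof}[Proof of Theorem~\ref{th:hyper}]
\emph{Coordinates.} Let $\cS\ne\R^n$ be a subspace and put $J=\{k:\im E_k\not\subset\cS\}$. There is $\zeta\in\cK_J$ with $\Pi\zeta\in\cS$ and $F\zeta\notin\cS$. Indeed, otherwise \eqref{eq:S} gives $\cS_J\subset\cS$. Then $a(E_k,J)<+\infty$ for all $k\in J$, or $a(I_n,\emptyset)<+\infty$ if $J$ is empty, contrary to the hypothesis.

Start with $\cS=0$ and adjoin such a vector $F\zeta$ to $\cS$, $n$ times. Take the resulting vectors, in reverse order, as the basis of $\R^n$. Let $P_i$ select the first $i$ coordinates. We then have vectors $\zeta_1,\dots,\zeta_n\in\R^{n+m}$ such that
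\begin{equation}\label{eq:flag}
F\zeta_i=e_i,\qquad P_i\Pi\zeta_i=0,\qquad H_k\zeta_i=0\ \ \text{whenever }P_iE_k\ne0 .
\end{equation}

\emph{Auxiliary variables.} Put $z^0=0$ and define recursively
\[
\sigma_i=x_i-e_i^\top\Pi z^{i-1},\qquad z^i=z^{i-1}+\big(\Pi^\top e_i-\psi^{q_i}\zeta_i\big)\sigma_i,
\]
with positive integers $q_i$ to be chosen. The vector $z^i$ is linear in $P_ix$ and polynomial in $\psi$, and $P_i\Pi z^i=P_ix$. In particular, $z^n=(x,K(\psi)x)$, which defines the feedback. The map from $P_ix$ to $(\sigma_1,\dots,\sigma_i)$ is triangular with unit diagonal, so its inverse is also polynomial in $\psi$.

Consider the reduced system
\begin{equation}\label{eq:red}
P_i\dot x=P_i\Big(Fz^i+\sum_{k\ge1}E_kd_k+E_0w\Big),\qquad\|d_k\|\le D\|H_kz^i\| .
\end{equation}
We construct $V_i=\sum_{j\le i}\psi^{m_{ij}}\sigma_j^2$, with integers $m_{ij}\ge0$, such that along \eqref{eq:red}
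\begin{equation}\label{eq:ind}
\dot V_i\le-4^{-i}\psi^2V_i+i\|w\|^2,\qquad\|H_0z^i\|^2\le CV_i
\end{equation}
for all sufficiently large $\psi$. The threshold for $\psi$ and the constants $C$ may depend on $D$, but the exponents do not. The induction starts with $V_0=0$.

\emph{Induction step.} By \eqref{eq:flag}, the gain $\psi^{q_i}$ enters \eqref{eq:red} only through the term $-\psi^{q_i}\sigma_i$ in the last equation. Each $d_k$ with $P_iE_k\ne0$ is the sum of a vector of norm at most $D\|H_kz^{i-1}\|$ and a vector of norm at most $C|\sigma_i|$. Using $0\le\dot\psi\le\psi^2$, we obtain an integer $\varkappa\ge0$, independent of $q_i$ and $D$, such that
\begin{gather*}
\dot V_{i-1}\le-4^{1-i}\psi^2V_{i-1}+(i-1)\|w\|^2+C\psi^\varkappa V_{i-1}^{1/2}|\sigma_i|,\\
|\dot\sigma_i+\psi^{q_i}\sigma_i|\le C\psi^\varkappa\big(V_{i-1}^{1/2}+|\sigma_i|+\|w\|\big).
\end{gather*}
Take $q_i=2\varkappa+3$ and $U=V_{i-1}+\sigma_i^2$. For large $\psi$, Young's inequality gives
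\[
\dot U\le-2\cdot4^{-i}\psi^2U+i\|w\|^2 .
\]
If $P_iE_0\ne0$, then $H_0\zeta_i=0$, and $V_i=U$ satisfies \eqref{eq:ind}. If $P_iE_0=0$, then $w$ does not appear in \eqref{eq:red}, so the last inequality holds without the term in $w$. In this case take $V_i=\psi^{2q_i}U$. The output bound in \eqref{eq:ind} holds. Differentiating the new factor adds at most $2q_i\psi V_i$, which is at most $4^{-i}\psi^2V_i$ for large $\psi$.

\emph{Estimates.} For $i=n$, the system \eqref{eq:red} is the closed loop. Let $c=4^{-n}/2$. After some time $t_D$,
\[
\tfrac{d}{dt}(\psi^2V_n)\le-c\psi^2\Big(\psi^2V_n-\tfrac nc\|w\|_\infty^2\Big),
\]
and therefore
\[
\psi(t)^2V_n(t)\le\E^{-c\int_{t_D}^t\psi^2}\psi(t_D)^2V_n(t_D)+\tfrac nc\|w\|_\infty^2 .
\]
On $[0,t_D]$, Gronwall's inequality bounds $\|z\|$ by $C(\|x(0)\|+\|w\|_\infty)$. We also have $\|y\|^2\le CV_n$ and $\|x\|^2\le C\psi^{2r}V_n$ for some integer $r\ge0$. Finally, the function $\psi^r\exp\int_0^t(\psi-\frac c2\psi^2)$ is bounded, since its logarithmic derivative is at most $(r+1)\psi-\frac c2\psi^2$. Both estimates follow.
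\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
Statement (ii) says that $\lambda^*=+\infty$, so it follows from (i) by Theorem~\ref{th:rate}. Theorem~\ref{th:hyper} with $E_0=0$, $H_0=0$ and $\psi=1+t$ shows that (ii) implies (iii). Clearly (iii) implies (i).
\end{proof}

\section{Special cases}

\subsection{Multi-input chains of integrators}

Consider $m$ chains with variables $z_{\nu,1},\dots,z_{\nu,n_\nu+1}$. The last variable of each chain is its input:
\begin{equation}\label{eq:chains}
\dot z_{\nu,i}=g_{\nu,i}(t)\,z_{\nu,i+1}+\text{couplings},\qquad1\le i\le n_\nu,\quad1\le\nu\le m .
\end{equation}
A \emph{coupling} is a term $\delta(t)z_{\mu,j}$ in the equation of $z_{\nu,i}$. Its \emph{source} is $z_{\mu,j}$, and its \emph{target} is $z_{\nu,i+1}$, the variable to which it is added. The pattern of couplings is fixed and all coefficients vary independently. For $D\ge1$, size $D$ now means $|\delta(t)|\le D$ and $1/D\le g_{\nu,i}(t)\le D$.

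Call a nonempty set $J$ of couplings a \emph{knot} if each of its targets lies in some chain between two sources of $J$. Endpoints are included, and the two sources may coincide.

\begin{cor}\label{cor:chains}
For \eqref{eq:chains}, the following statements are equivalent:
\begin{itemize}
\item[(i)] the pattern contains no knot;
\item[(ii)] the system is quadratically stabilizable at every size;
\item[(iii)] the system is stabilizable at every size.
\end{itemize}
If all $g_{\nu,i}\equiv1$, then $\lambda^*\in\{-\infty,0,+\infty\}$. In that case $\lambda^*=+\infty$ exactly when the arcs $z_{\nu,i}\to z_{\nu,i+1}$ and the arcs from sources to targets form an acyclic graph.
\end{cor}

For one chain, every knot contains a knot of at most two couplings: keep one with the first source and one with the last. Excluding these corresponds to Wei's configuration \cite{wei}. For several chains, minimal knots can be arbitrarily large, as in $\dot x_\nu=u_\nu+\delta_\nu(t)u_{\nu+1}$ with cyclic indices.

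\begin{proof}
First let $g_{\nu,i}\equiv1$, and regard each coupling as a block. Fix a set $J$. In a chain that contains sources of $J$, let $f$ and $l$ be the positions of the first and the last of them. By \eqref{eq:S}, the part of $\cS_J$ in this chain is spanned by the $e_i$ with $i\ge l$. The part of $\cN_J$ is spanned by the $e_i$ with $i<f$, and $A_J$ is nilpotent on it. Chains without sources lie in $\cS_J$. Hence Assumption~\ref{as:osc} holds. In a chain without sources $a(e_i,J)=+\infty$, and in the other chains
\[
a(e_i,J)=0\quad(i<f),\qquad a(e_i,J)=-\infty\quad(f\le i<l),\qquad a(e_i,J)=+\infty\quad(i\ge l).
\]
Thus $\lambda^*$ takes only the three stated values. It is less than $+\infty$ exactly when, for some nonempty $J$, each target of $J$ lies at or before a source of $J$ in its chain. This is equivalent to the existence of a directed cycle.

\emph{(iii)$\Rightarrow$(i).} In a knot, each coupling acts on a row $i$ with $f\le i+1\le l$. Either $a(e_i,J)=-\infty$, or $i+1=f$ and $e_i\notin F\cK_J$. So no block is removable, and Theorem~\ref{th:stab} excludes (iii), already for $g_{\nu,i}\equiv1$.

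\emph{(i)$\Rightarrow$(ii).} Delete the variables one at a time, so that the remaining ones form an interval in each chain. At each step, delete an endpoint that is not the source of a coupling whose target remains. Such an endpoint exists, since otherwise one offending coupling for each endpoint would give a knot.

Give the variables the weights $3^2,3^3,\dots$ in reverse order of deletion. Each target then has a larger weight than its source. Each interior variable of a chain has a neighbor of larger weight. Omitting the chain index, the weights $r_j$ therefore satisfy $r_{j-1}-2r_j+r_{j+1}\ge9$.

For a large $\varrho$, put $c_j=\varrho^{r_j}$ and define $z=Zp$ in each chain by
\[
z_j=-c_jp_{j-1}+\varrho^{-1}\sqrt{c_jc_{j+1}}\,p_j-c_{j+1}p_{j+1},\qquad1\le j\le n_\nu+1 .
\]
Terms in which the index of $p$ is outside $1,\dots,n_\nu$ are omitted. The matrix $Q=\Pi Z$ is symmetric and tridiagonal. After scaling its diagonal to one, the other entries are at most $\varrho^{-5/4}$ in modulus. So $Q\succ0$ for large $\varrho$, and $z=ZQ^{-1}x$ defines a linear feedback.

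Put $s_j=\sqrt{c_j}\,p_{j-1}$ and $s_1=0$, and collect these numbers for all chains in a vector $s$. Then $z_j/\sqrt{c_j}=-s_j+O(\varrho^{-1})\|s\|$. A coupling contributes $O\big(\sqrt{c_{\rm source}/c_{\rm target}}\,\big)\|s\|^2$ to $p^\top\dot x$. For fixed $D$ and $\varrho\to\infty$, it follows that
\[
\tfrac12\tfrac{d}{dt}\,x^\top Q^{-1}x=p^\top\dot x\le\big(-D^{-1}+o(1)\big)\|s\|^2 .
\]
This proves (ii), and (ii) clearly implies (iii).
\end{proof}

\subsection{Undamped oscillators}

If $\lambda^*=0$ and Assumption~\ref{as:osc} fails, a nonlinear controller may wait for the phase of an oscillation at which the perturbation is harmless. This is the kind of advantage over linear feedback found in \cite{bm}. The next result shows that the remaining case has no polynomial-time test unless $\mathrm P=\mathrm{NP}$.

\begin{prop}\label{pr:hard}
For rational data, it is coNP-hard to decide whether \eqref{eq:sys} is stabilizable at every size.
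\end{prop}

\begin{proof}
Identify $\mathbb C^{r+1}$ with $\R^{2r+2}$ and consider
\[
\dot x=\iu x+\sum_k\big(b_k+\delta_k(t)f_k\big)u_k
\]
with real scalars $u_k$ and $\delta_k$. We claim that this system is stabilizable at every size if and only if there is no $p\ne0$ such that each $b_k^*p$ is a real multiple of $f_k^*p$.

If such a $p$ exists, suitable constants $\delta_k$ keep $|p^*x|$ constant for every input. If not, use the Lipschitz feedback
\[
u_k=-\sign(\re b_k^*x)\,\max\{0,\ |\re b_k^*x|-D|\re f_k^*x|\}.
\]
Then $\frac{d}{dt}\|x\|^2\le-2\|u\|^2$, and $u(t)\to0$ by Barbalat's lemma. For any limit point $p$ of $x(t)$, the feedback therefore vanishes on the orbit $\E^{\iu s}p$. This means that $|\re(\E^{\iu s}b_k^*p)|\le D|\re(\E^{\iu s}f_k^*p)|$ for all $s$. Hence each $b_k^*p$ is a real multiple of $f_k^*p$, and so $p=0$. The claim follows.

Given integers $a_1,\dots,a_r$, write $p=(p_0,\dots,p_r)$ and choose the pairs of linear forms $(b_k^*p,\,f_k^*p)$ to be
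\[
(p_j,\ p_0)\quad\text{and}\quad(p_j-\iu p_0,\ \iu p_j-p_0)\quad(1\le j\le r),\qquad\Big(\sum_{j=1}^ra_jp_j,\ 0\Big).
\]
If $p_0=0$, the first family forces $p=0$. Otherwise normalize $p_0=1$. The first family then says that each $p_j$ is real, the second that $p_j=\pm1$, and the last pair that $\sum_ja_jp_j=0$. So stabilizability fails at some size exactly when the integers can be split into two parts with equal sums. That problem is NP-complete \cite{gj}.
\end{proof}

\section{Illustrative examples}

\emph{A rate limit that frozen parameters do not reveal.} Let $\mu_1<\mu_2$ and
\[
\dot x_1=\mu_1x_1+u_2+\delta_1(t)u_1,\qquad\dot x_2=\mu_2x_2+u_1+\delta_2(t)u_2 .
\]
This system is controllable for all constant $\delta_1,\delta_2$. Each block alone has $a(E_k,\{k\})=+\infty$, so it permits hyperexponential stabilization. For $J=\{1,2\}$ we have $\cS_J=0$ and $a(E_k,J)=-\mu_k$. Hence $\lambda^*=-\mu_1$. If $\mu_1>0$, no causal controller stabilizes the system for large $D$, even if it measures $\delta_1$ and $\delta_2$.

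\emph{The case $\lambda^*=0$.} The chain
\[
\dot x_1=x_2+\delta_1(t)u,\qquad\dot x_2=x_3+\delta_2(t)x_2,\qquad\dot x_3=u
\]
is also controllable for all constant parameters. Its targets $x_2,x_3$ lie between its sources $x_2,u$, so the two couplings form a knot and stabilization fails for large $D$. If the second coupling is replaced by $\delta_2(t)x_3$ in the third equation, its target is $u$, and the first target $x_2$ lies outside the interval of sources. There is then no knot, and linear feedback stabilizes the system at every size. In both cases $\lambda^*=0$.

\emph{The system of \cite{le25}.} For one chain with $E_0=I_n$ and $y=x_1$, we have $\cS_{\{0\}}=\R^n$. Theorem~\ref{th:hyper} with $\psi=1+t$ recovers an estimate of the form \eqref{eq:le}. Now regulate $y=(x_1,x_2)$ instead. Then $a(E_0,\{0\})=-\infty$, and by Theorem~\ref{th:reject} no causal stabilizing controller makes this output arbitrarily small while keeping the state bounded.

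\section{Conclusions}

For linear plants with independent, norm-bounded, time-varying blocks, the best convergence rate in the limit of large bounds is given by \eqref{eq:lstar}, and static linear feedback attains every smaller rate. Growing linear gains provide hyperexponential stabilization for all bounds whenever causal control can. Condition (R) characterizes quadratic stabilizability for all bounds. In the absence of nonzero imaginary zeros, it also characterizes stabilization and arbitrarily accurate disturbance rejection by causal controllers.

The results do not give the best rate at a fixed finite bound. They also do not cover repeated uncertain parameters, output feedback, measurement noise or sampling.

\end{document}
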